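# Adaptive Data Collection with UCB Can Starve a Source for Exponentially Long

Claude

*Autonomous unpublished manuscript*

## Abstract

The UCB-OGD algorithm of Zang et al. (2025) chooses among $K$ data sources by adding a confidence radius to each source's training loss. Its stated minimax regret over $T$ rounds is $O(\sqrt{KT\ln T})$. We study how this guarantee depends on the dimension $d$, for bounded convex Lipschitz losses, one new sample per round and the original step sizes. On a nonsmooth instance with two sources, UCB-OGD overfits one source and then ignores it until round $e^{\Omega(d)}$. Dimension $O(\ln T)$ therefore suffices for linear regret. Rescaling the radius cannot restore the stated rate. For large $d$ and $2\le K\le d\le\sqrt T$, every radius $\sqrt{\beta_t/n}$ with nondecreasing $\beta_t$, where $n$ is the source's sample count, has worst-case regret $\Omega(\sqrt{dKT})$. This bound is attained when also $d\ge\ln T$. Changing the shape of the radius does help: a horizon-tuned bonus proportional to $1/n$ has regret $\tilde O(\sqrt{KT}+K^2d)$ and gives a guarantee for the final iterate.

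## 1. Introduction

A model that must serve several populations is judged by the one it serves worst. When labels are costly, it is natural to spend the next label on the source where the model currently does worst. It is also convenient to identify that source from the training set, since no labels then need to be held out.

Consider a detector shared by two cameras, a small version of the application in Zang et al. (2025). Suppose that training memorizes the few labeled images from the first camera. That camera now looks easy, so the collector stops labeling its images. But new labels from that camera are the only evidence that could expose the mistake. An exploration bonus is supposed to break this loop.

This paper asks how large the bonus must be, and what shape it should have, when the model is trained by online gradient descent (OGD) on convex losses. The analysis of UCB-OGD handles overfitting by quoting a generalization estimate that decays with the total size of the training set (Zang et al., 2025, Eq. 21). A single source, however, may hold a vanishing share of that set. We show that this makes the constant hidden in their regret bound exponential in the dimension, and we determine what rescaling the radius can achieve.

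### 1.1. Related Work

**Sampling from the Worst Source.** Abernethy et al. (2022) select the worst group using a fixed comparison set and pay its uniform deviation. Shekhar et al. (2021) combine held-out data, uniform confidence bounds and forced exploration. They also note that purely greedy sampling need not collect enough data from every group. For our loss class, the uniform deviation over $n$ samples is of order $\sqrt{d/n}$. Zang et al. (2025) use training losses and a radius that does not involve $d$. Their follow-up (Zang et al., 2026) obtains $\tilde O(K^{1/4}T^{3/4})$ without re-evaluating old samples, and its lower bound concerns that weaker feedback. We know of no earlier dimension-dependent lower bound for UCB-OGD.

**Group Distributionally Robust Optimization.** With fresh samples and averaging, primal-dual methods reach an optimality gap of $\tilde O(\sqrt{K/T})$ in any dimension, and no algorithm improves on $\sqrt{K/T}$ (Soma et al., 2022; see also Haghtalab et al., 2022). Our lower bounds thus measure the cost of a design, namely ranking sources by training loss plus a bonus. Our last upper bound shows that this design can recover the known rate when $T\ge K^3d^2$.

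**Overfitting in Convex Optimization.** Feldman (2016) built convex losses with spurious empirical minimizers from nearly orthogonal vectors. Amir et al. (2021), Schliserman et al. (2024) and Livni (2024) steer gradient descent to such minimizers by storing the sample in the iterate. They use the instability of nonsmooth gradient steps (Bassily et al., 2020). Vansover-Hager et al. (2025) treat multi-pass SGD, and Burla & Livni (2026) give further bounds in linear dimension. We borrow Feldman's loss and the idea of storing the sample. Those works have one distribution and a sample size fixed in advance. Here the algorithm chooses the sample size in response to the overfitting, and our instance must control that choice too.

**Exploration Bonuses.** Fan & Glynn (2021) show that optimized bandit algorithms are fragile under misspecification. Simchi-Levi et al. (2022) use bonuses proportional to $1/n$ to obtain light-tailed regret in stochastic bandits. We use their bonus shape against overfitting. Our analysis of it draws on the Bregman divergence argument of Carmon et al. (2024) and the last-iterate arguments of Shamir & Zhang (2013) and Harvey et al. (2019).

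### 1.2. Contributions

All results are for the setting of Section 2. The lower bounds assume that $d$ exceeds an absolute constant and that $2\le K\le d\le\sqrt T$.

- We construct one instance that defeats every rule which nearly follows the training loss once a source has a small constant multiple of $d$ samples. On it, UCB-OGD has linear regret for $d^2\le T\le e^{\Omega(d)}$. For exploration parameter $\alpha\ge4$, we show that the additional regret is at most $e^{O(d)}$.
- We prove that every square-root radius with a nondecreasing scale has regret $\Omega(\sqrt{dKT})$. This is tight when $d\ge\ln T$.
- We prove that a bonus $A/n$, with $A$ tuned to $T$, $K$ and $d$, has regret $\tilde O(\sqrt{KT}+K^2d)$. Every bonus of this form has regret $\Omega(Kd)$.

For $K=2$ and $d=\lfloor\sqrt T\rfloor$, the results read as follows.

| Bonus for a source with $n$ samples | Worst-case regret |
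|---|---|
| $\sqrt{\alpha\ln t/(2n)}$, fixed $\alpha$ (UCB-OGD) | $\Theta(T)$ |
| $\sqrt{\beta_t/n}$, best nondecreasing $\beta_t$ | $\Theta(T^{3/4})$ |
| $A/n$, tuned $A$ | $\tilde O(T^{1/2})$ |

## 2. Problem Statement

**Notations.** Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$. Source $k\in[K]$ has distribution $\mathcal D_k$ and expected loss $\mu_k(\theta)=\mathbb E_{X\sim\mathcal D_k}\ell(\theta,X)$. Its samples, in order of collection, are $X_{k,1},X_{k,2},\dots$, and $\hat\mu_{k,n}$ is the average loss on the first $n$ of them. At the start of round $t$ it holds $n_k(t)$ samples, and its *training loss* is $\hat\mu_{k,n_k(t)}(\theta_t)$.

**Optimization Objective.** The goal is to minimize $F=\max_k\mu_k$ over $\Theta$. Let $\theta^\star$ be a minimizer and $F^\star=F(\theta^\star)$.

**Algorithm Framework.** We use Algorithm 1 of Zang et al. (2025) with one new sample per round and $\theta_1=0$. The first $K$ rounds visit each source once. Round $t$ has three steps.

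1. Select a source $k_t$ and collect one sample from it.
2. Draw a nonempty batch $\mathcal B_t$ uniformly without replacement from the samples now held by $k_t$.
3. Set $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_tg_t)$, where $\eta_t=1/(2\sqrt t)$ and $g_t$ is the average subgradient over $\mathcal B_t$.

Our results hold for every choice of batch sizes, from one sample to all of them. The projection $\Pi_\Theta$ enforces the bounded domain that Zang et al. assume. It never acts in our main construction.

**Performance Metric.** The minimax regret is $R_T=\sum_{t\le T}(F(\theta_t)-F^\star)$. For a given selection rule, $\mathcal R(d,K,T)$ denotes the supremum of $\mathbb E R_T$ over instances that satisfy the following assumptions.

**Assumption 2.1** (Losses). Each $\ell(\cdot,X)$ is convex and 1-Lipschitz on $\mathbb R^d$, with values in $[0,1]$ on $\Theta$. The subgradient returned is a fixed function of $(\theta,X)$.

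**Assumption 2.2** (Sampling). The samples $X_{k,i}\sim\mathcal D_k$ are independent. To avoid measurability questions, the data space is finite, of arbitrary size.

The losses in our lower bounds are maxima of finitely many affine pieces. The bounds hold for every fixed subgradient map that returns the slope of a maximal piece.

## 3. Algorithms and Main Results

**Index Selection.** Fix $p\in[1/2,1]$ and a deterministic nondecreasing sequence $\beta_t\ge0$, which may depend on $d$, $K$ and $T$. For $t>K$, the *$(p,\beta)$-index rule* selects

$$k_t\in\arg\max_k\Big\{\hat\mu_{k,n_k(t)}(\theta_t)+\big(\beta_t/n_k(t)\big)^p\Big\}.$$

UCB-OGD is the case $p=1/2$ and $\beta_t=\frac\alpha2\ln t$, with a constant $\alpha\ge1/2$.

Our main construction needs only the following property of the rule.

**Definition 3.1** (Greedy Rule). A rule is *$(n,\delta)$-greedy up to round $T$* if, in every round $t\le T$, the selected source either holds fewer than $n$ samples or has training loss within $\delta$ of the largest training loss.

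Such a rule may be randomized and may use the whole history.

**Theorem 3.2** (Starvation). *There are absolute constants $c,\delta\in(0,1)$ and $d_0$ such that, for every $d\ge d_0$ and $2\le K\le d$, some instance has the following property. Let $T\ge d^2/4$ and let the rule be $(cd,\delta)$-greedy up to round $T$. With probability at least $1-e^{-cd}$, throughout the rounds $d^2/4\le t\le T$, source 1 is not selected, $\theta_t$ does not move, and*

$$\mu_1(\theta_t)\ge F^\star+\delta.$$

Averaging does not help. On this event the average of $\theta_1,\dots,\theta_T$ has gap at least $\delta/2$ once $T\ge d^2/\delta$. Below we write $\kappa=c\delta^2$.

**Theorem 3.3** (UCB-OGD). *For UCB-OGD with parameter $\alpha$:*

*(a) If $d\ge d_0$, $2\le K\le d$ and $d^2\le T\le e^{\kappa d/\alpha}$, then $\mathcal R(d,K,T)=\Omega(T)$.*

*(b) If $\alpha\ge4$ and $K\le T$, then $\mathcal R(d,K,T)\le e^{O(d)}+O(\sqrt{\alpha KT\ln T})$.*

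For $K=2$ and all large $T$, part (a) applies with $d=\lceil(\alpha/\kappa)\ln T\rceil$. The bound $O(\sqrt{KT\ln T})$ in Theorem 3.1 of Zang et al. (2025) can therefore hold for all $T$ only with a hidden factor $e^{\Omega(d/\alpha)}$. Part (b) confirms that bound asymptotically when $d$ is fixed and $\alpha\ge4$.

**Theorem 3.4** (Every Rescaling). *Let $d\ge d_0$ and $2\le K\le d\le\sqrt T$. Every $(p,\beta)$-index rule has*

$$\mathcal R(d,K,T)=\Omega\big(T\,(dK/T)^p\big).$$

*For $p=1/2$, a suitable constant sequence $\beta_t=\Theta(d+\ln T)$ gives $\mathcal R(d,K,T)=O(\sqrt{(d+\ln T)KT})$. Hence, if also $d\ge\ln T$, the best square-root radius has worst-case regret $\Theta(\sqrt{dKT})$.*

For $p=1$ the lower bound is only $\Omega(Kd)$. In that case the dimension can indeed be moved to an additive term.

**Theorem 3.5** (Inverse-Count Bonus). *Let $\Lambda=1+\ln T$. There is an absolute constant $C$ such that, if the bonus is $A/n$ with*

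$$A\ge\Lambda^2\max\{\sqrt{T/K},\ CKd\},$$

*then on every instance, with probability at least $1-1/T$,*

$$R_T=O(KA\Lambda)\qquad\text{and}\qquad F(\theta_t)-F^\star=O(KA\Lambda/t)\ \text{ for all }t\le T.$$

*The smallest such $A$ gives $\mathcal R(d,K,T)=O\big(\Lambda^3(\sqrt{KT}+K^2d)\big)$.*

*Remark* 3.6. When $n$ is near $T/K$, the bonus $A/n$ can be far below $\sqrt{d/n}$, so it is not a uniform confidence bound. It works because a source can be selected often only if its loss is almost constant on the near-optimal set. A convex loss that is almost constant there is hard to overfit there.

## 4. Proof of Main Results

We prove the lower bounds here and the upper bounds in Appendix A.

The instance for Theorem 3.2 works in two phases. In the first, source 2 keeps raising the loss of source 1 and source 1 keeps lowering it. This forces the rule to collect $\Theta(d)$ samples from source 1, which uses up its bonus. In the second, the gradient steps of source 2 oscillate across a valley. The oscillation carries the model to a point that fits those samples and little else.

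### 4.1. The Instance

Fix a sufficiently small absolute constant $b>0$, and then take $d_0$ large. In this section $O(b)$ hides absolute constants, and $o(1)$ refers to $d\to\infty$ with $b$ fixed. Set

$$\delta=\frac b{100},\qquad c=\Big(\frac b{10^5}\Big)^2,\qquad m=\Big\lfloor\frac d{100}\Big\rfloor,\qquad\gamma=\frac{100}m,\qquad x_*=\frac1{144}.$$

Choose unit vectors $v_S\in\mathbb R^{45m}$, one for each $S\subseteq[m]$, with $|\langle v_S,v_{S'}\rangle|\le1/4$ for $S\ne S'$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $4^me^{-45m/32}<1$.

Write $\theta=(u,z,q,\xi,y,w)$, with $u,z,q\in\mathbb R$, $\xi\in\mathbb R^m$ and $y,w\in\mathbb R^{45m}$. The remaining coordinates are unused.

**Source 1** draws $i$ uniformly from $[m]$. Its loss is $\frac12+\frac14f(\theta,i)$, where

$$f(\theta,i)=\max\{z,b\}-2b-\gamma\xi_i+\psi(w,i),\qquad \psi(w,i)=\frac{3b}{x_*}\Big(\max_{S\not\ni i}\langle v_S,w\rangle-\frac{x_*}2\Big)_+.$$

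**Source 2** is deterministic. Its loss is $\frac12+\frac14h(\theta)$, where $h=\max\{0,\ G,\ \max_SQ_S,\ \max_SP_S\}$ and

$$\begin{aligned}
G&=\gamma\big(\tfrac12-u-z\big),\\
Q_S&=\tfrac12\langle v_S,y\rangle-q+\gamma\sum_{i\in S}(\xi_i-\gamma^4),\\
P_S&=|\langle v_S,y\rangle|+\gamma\big(\tfrac12-u+\tfrac z2-\langle v_S,w\rangle-\tfrac1{64}\big).
\end{aligned}$$

**Sources $3,\dots,K$** have loss zero.

The functions $f$ and $h$ are convex, 2-Lipschitz and bounded by 2 in absolute value on $\Theta$, so Assumption 2.1 holds. We have $h\ge0$ everywhere. At the point with $u=1/2$ and all other coordinates zero, $h=0$ and $f=-b$. Thus $F^\star=1/2$.

An OGD step is a subgradient step on $f$ or $h$ of size $\sigma_t=1/(8\sqrt t)$. All points described below have norm less than 1, so the projection never acts.

Call a round *free* if the selected source holds fewer than $cd$ samples. There are at most $K\lceil cd\rceil$ free rounds, so

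$$\gamma\sum_{t\text{ free}}\sigma_t\le\gamma\sqrt{K\lceil cd\rceil}\le b.\tag{1}$$

Let $\hat f$ be the average of $f(\theta_t,\cdot)$ over the samples held by source 1. In a round that is not free, the greedy property excludes sources $3,\dots,K$ and gives

$$k_t=1\ \Rightarrow\ \hat f\ge-0.04b,\qquad\qquad k_t=2\ \Rightarrow\ \hat f\le h+0.04b.\tag{2}$$

The next lemma is the only probabilistic step in the analysis of the trajectory.

**Lemma 4.1** (Batch Coverage). *With probability at least $1-e^{-cd}$, the following holds for every $N\ge1/\gamma$. After the $N$-th round of source 1, at most $0.55N$ of its samples have never appeared in a batch.*

*Proof.* Generate the $j$-th batch of source 1 as a prefix of a fresh random permutation of $[j]$. Its first index $I_j$ is uniform on $[j]$, and the $I_j$ are independent. Index $i\le N$ is absent from $I_1,\dots,I_N$ with probability $\prod_{j=i}^N(1-1/j)=(i-1)/N$. The number of absent indices therefore has mean below $N/2$. Changing one $I_j$ changes it by at most 1, so by McDiarmid's inequality it exceeds $0.55N$ with probability at most $e^{-N/200}$. Sum over $N\ge m/100$. $\square$

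We work on this event from now on.

### 4.2. Using Up the Bonus

Let $t_1$ be the first round in which source 2 is selected and uses a piece other than $G$.

**Lemma 4.2** (First Phase). *We have $t_1\le5/\gamma^2$. At the start of round $t_1$, the blocks $q,y,w$ are zero and*

$$0\le z\le3b,\qquad u+z=\tfrac12+o(1),\qquad\|\xi\|_1=o(1),\qquad\sigma_{t_1}=\tfrac\gamma{16}(1+O(b)).$$

*Source 1 then holds $N\in[1/\gamma,\,9/\gamma]$ samples. The piece used in round $t_1$ is $Q_S$, where $S$ is the set of values that have appeared in batches of source 1.*

*Proof.* Before $t_1$, a round of source 2 adds $\gamma\sigma_t$ to both $u$ and $z$. A round of source 1 adds to $\xi$ a nonnegative vector of $\ell_1$-norm $\gamma\sigma_t$, whose support is the set of values in the batch. It also lowers $z$ by at most $\sigma_t$. The decrease is exactly $\sigma_t$ if $z>b$ and is zero if $z<b$. Nothing else moves. In particular, $Z=u-z\ge0$ is the total amount by which source 1 has lowered $z$.

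*Bounds on the coordinates.* We always have $u\le\gamma\sqrt t/4$. So $z\ge b$ implies $\sigma_t=o(1)$, and $z$ stays nonnegative. The piece $G$ is used only when $G\ge0$, so $Z\le u+z\le\frac12+o(1)$.

By (2) and $\xi\ge0$, a non-free round of source 1 has $z\ge1.96b$, and so it adds exactly $\sigma_t$ to $Z$. Hence $\|\xi\|_1\le\gamma(\sqrt{\lceil cd\rceil}+1)=o(1)$. It follows that $\max_SQ_S=o(\gamma)$ and $h=o(1)$.

By (2), a non-free round of source 2 has $z\le2.04b+o(1)$. The free rounds of source 2 raise $z$ by $o(1)$ in total. Thus $z\le3b$, and $P_S-G=\gamma(\frac32z-\frac1{64})<0$ for every $S$.

*The clock.* The rounds that do not add $\gamma\sigma_t$ to $u$ are of two kinds. Free rounds are controlled by (1). Non-free rounds of source 1 have step sizes summing to at most $Z\le1$. Therefore

$$u_t=\frac{\gamma\sqrt t}4+O(b),\qquad\text{and}\qquad\sigma_t=\frac{\gamma(1+O(b))}{32u_t}\ \text{ when }u_t\ge\tfrac14.\tag{3}$$

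Since $u\le\frac12+o(1)$, the phase ends by round $5/\gamma^2<d^2/4$.

The piece used at $t_1$ is $0$ or some $Q_S$, so $G\le o(\gamma)$ in that round. This gives $u+z=\frac12+o(1)$, and (3) gives the value of $\sigma_{t_1}$.

*The sample count.* We have $N\le\lceil cd\rceil+Z/\sigma_{t_1}\le9/\gamma$. Between the first round with $u\ge1/4$ and round $t_1$, the quantity $Z=u-z$ grows by $\frac14+O(b)$. By (3), each round of source 1 in this period contributes at most $\frac\gamma8(1+O(b))$. Hence $N\ge1/\gamma$.

*The piece used.* The support of $\xi$ is $S\neq\varnothing$, and each nonzero entry is at least $\gamma\sigma_{t_1}/N>\gamma^4$. So $Q_S$ is positive and strictly exceeds every other $Q_{S'}$. $\square$

Since $N\ge1/\gamma>cd$, source 1 has no free rounds left. Also $|S|\le9/\gamma\le m/10$.

### 4.3. Moving to an Overfit Point

The step in round $t_1$ sets $q=\sigma_{t_1}$ and $y=-\frac12\sigma_{t_1}v_S$. It changes $\xi$ by at most $\gamma\sigma_{t_1}m=o(1)$ in $\ell_1$-norm. Let $t_2$ be the first later round in which source 2 is selected and does not use $P_S$.

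**Lemma 4.3** (Second Phase). *We have $t_2\le5/\gamma^2$. In round $t_2$, source 2 uses the zero piece, and*

$$w=xv_S\ \text{ with }\ 0.93x_*\le x\le1.01x_*,\qquad \hat f<-0.04b.$$

*Proof.* We show by induction that, for $t_1<t\le t_2$,

$$w=xv_S,\quad y=\pm av_S,\quad q=\sigma_{t_1},\quad u=u_{t_1}+x,\quad z=z_{t_1}-\tfrac x2-Z',$$

$$0\le x\le1.01x_*,\qquad0\le Z'\le3b,\qquad\sigma_t-\tfrac12\sigma_{t_1}\le a\le\tfrac12\sigma_{t_1}.\tag{4}$$

Here $Z'$ is the sum of $\sigma_\tau$ over the rounds of source 1 since $t_1$. These statements hold at $t_1+1$.

While they hold, $\|\xi\|_1=o(1)$. The derivation of (3) also still applies, since round $t_1$ and the later rounds of source 1 contribute only $o(1)$ to its error. As $u\le\frac12+1.01x_*+o(1)$, we obtain

$$t\le5/\gamma^2,\qquad\sigma_t\ge\gamma/17,\qquad1.94\le64a/\gamma\le2.001.$$

Substitution gives $64P_S/\gamma=64a/\gamma-1-x/x_*+O(b)$. Hence

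$$0.93-\frac x{x_*}\ \le\ \frac{64P_S}\gamma\ \le\ 1.005-\frac x{x_*}.\tag{5}$$

*Rounds of source 1.* For $S'\ne S$ we have $\langle v_{S'},w\rangle\le x/4<x_*/2$. Therefore

$$\psi(w,i)=3b\,\big(x/x_*-\tfrac12\big)_+\,\mathbf 1\{i\notin S\}.\tag{6}$$

Since $t_1$, source 1 has received at most $17Z'/\gamma\le51bN$ new samples. By Lemma 4.1, the fraction of its samples with value outside $S$ is at most $0.55+51b\le0.6$.

If $x\ge x_*/2$, then $z<b$, and (6) gives

$$\hat f\le-b+3b\cdot0.51\cdot0.6+o(1)<-0.04b.\tag{7}$$

By (2), source 1 is not selected.

If $x<x_*/2$, then $\psi$ vanishes near $w$. By (2), source 1 is selected only if $z>1.9b$. Its step then changes only $\xi$ and $z$, and it lowers $z$ by $\sigma_t=o(1)$. Thus $z$ remains positive and $Z'\le z_{t_1}\le3b$. So (4) is preserved.

*Rounds of source 2.* Only $P_S$ and $0$ can be maximal, for three reasons.

- Every $Q_{S'}$ is at most $\frac a2-\sigma_{t_1}+o(\gamma)<0$.
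- For $S'\ne S$, we have $P_S-P_{S'}\ge\frac34a-\frac54\gamma x>0$.
- We have $G=\gamma(-\frac x2+O(b))$. This is negative if $x\ge x_*/2$. Otherwise it is less than $P_S$, by (5).

Suppose that $P_S$ is used. Then $P_S\ge0$, so $x\le1.005x_*$ by (5). The step adds $\gamma\sigma_t=o(1)$ to $x$ and to $u$, and subtracts half as much from $z$. Since $0<a<\sigma_t$, it flips the sign of $y$ and replaces $a$ by $\sigma_t-a$. This map sends the interval for $a$ in (4) to itself, and the lower endpoint of that interval decreases with $t$. So (4) is preserved.

The other sources do not move $\theta$, which completes the induction. In round $t_2$ the zero piece must be the one used. Then $P_S\le0$, so (5) gives $x\ge0.93x_*$, and (7) applies. $\square$

**Proof of Theorem 3.2.** Round $t_2<d^2/4$ leaves $\theta$ unchanged. At this point source 2 returns a zero subgradient, and so do sources $3,\dots,K$. Source 1 has no free rounds and is excluded by (2) and (7). Hence neither $\theta$ nor the training set of source 1 changes again up to round $T$. By (6) and $|S|\le m/10$,

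$$\mathbb E_if(\theta,i)\ge-b+3b\cdot0.43\cdot0.9-o(1)\ge0.04b.$$

Thus $\mu_1(\theta)\ge\frac12+\delta$. $\square$

### 4.4. The Cost of a Large Bonus

Minimax regret does not charge directly for selecting an easy source. The next lemma shows that the resulting gradient steps still have a cost.

**Lemma 4.4** (Over-Exploration). *Let $T$ exceed an absolute constant and let $2\le K\le T/4$. If $\beta_t\ge\beta$ for all $t>T/2$, then the $(p,\beta)$-index rule has $\mathcal R(d,K,T)=\Omega\big(T\min\{1,(\beta K/T)^p\}\big)$.*

*Proof.* Use one coordinate $\theta\in[-1,1]$ and the deterministic losses $\mu_1=\frac12+\frac\theta8$ and $\mu_k=\frac12-\frac\theta2$ for $k\ge2$. Then $F(\theta)-F^\star\ge\theta_+/8$. Let $N_t$ count the rounds up to $t$ that select a source other than 1.

*Case 1: $N_t\le t/3$ for all $\lfloor T/2\rfloor\le t\le T$.* Source 1 is then selected in at least $T/6$ rounds $t>T/2$. In each of them, some source $k$ has $n_k(t)\le\min\{n_1(t)/2,\ T/K\}$. Comparing the two indices gives

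$$\tfrac58\theta_t\ge\beta_t^p\big(n_k(t)^{-p}-n_1(t)^{-p}\big)\ge\tfrac14(\beta K/T)^p.$$

Summing over these rounds proves the claim.

*Case 2: $N_t>t/3$ for some such $t$.* Then $-\sum_{\tau\le t}g_\tau>t/12$. In each round,

$$\frac{\theta_{\tau+1}-\theta_\tau}{\eta_\tau}\ge-g_\tau-\tfrac12\mathbf 1\{\theta_{\tau+1}=1\}.$$

Summation by parts bounds the sum of the left sides by $2/\eta_t=4\sqrt t$. So $\theta_{\tau+1}=1$ for at least $t/6-8\sqrt t$ values of $\tau\le t$, and $R_T=\Omega(T)$. $\square$

**Proof of the lower bounds in Theorems 3.3 and 3.4.** If $\beta_t\le\kappa d$, a source with at least $cd$ samples has bonus at most $\delta^{2p}\le\delta$. Bonuses are nonnegative, so the index rule is $(cd,\delta)$-greedy for as long as $\beta_t\le\kappa d$.

For UCB-OGD this condition holds up to round $e^{\kappa d/\alpha}$. Theorem 3.2 then gives Theorem 3.3(a).

For a general index rule, suppose first that $\beta_{\lfloor T/2\rfloor}\le\kappa d$. Theorem 3.2 with horizon $\lfloor T/2\rfloor$ gives regret $\Omega(T)$. Otherwise Lemma 4.4 applies with $\beta=\kappa d$. Since $dK\le T$, both cases give $\Omega(T(dK/T)^p)$. $\square$

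## 5. Conclusions and Future Work

When sources are ranked by training loss, overfitting can suppress the data that would correct it. For UCB-OGD this can last exponentially long in the dimension, even with convex losses. In the range of Theorem 3.4, any square-root radius with a nondecreasing scale loses a factor $\sqrt d$ against the optimal rate. An inverse-count bonus replaces that factor, up to logarithms, by an additive term.

Our instance is nonsmooth and its constants are very small, so it limits worst-case guarantees and does not predict behavior on particular datasets. It does not cover other step sizes or rules with forced exploration, such as $\epsilon$-greedy selection. Whether starvation occurs with smooth losses remains open. So does the gap between $Kd$ and $K^2d$ for the inverse-count bonus.

## A. Proofs of the Upper Bounds

Let $\phi_t=\hat\mu_{k_t,\,n_{k_t}(t)+1}$ be the training loss of the selected source after its new sample arrives. On $\Theta$ it differs from $\hat\mu_{k_t,n_{k_t}(t)}$ by at most $1/n_{k_t}(t)$.

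Given everything before the batch is drawn, $g_t$ has mean $\bar g_t\in\partial\phi_t(\theta_t)$. Write $\zeta_t=\bar g_t-g_t$. The standard regret bound for projected OGD gives, for every interval $I\subseteq[T]$ and every $\theta\in\Theta$,

$$\sum_{t\in I}\big(\phi_t(\theta_t)-\phi_t(\theta)\big)\le5\sqrt T+\sum_{t\in I}\langle\zeta_t,\theta_t-\theta\rangle.\tag{8}$$

We also use the counting bounds

$$\sum_{t=K+1}^Tn_{k_t}(t)^{-1/2}\le2\sqrt{KT},\qquad\sum_{t=K+1}^Tn_{k_t}(t)^{-1}\le K\Lambda.\tag{9}$$

### A.1. Upper Bounds in Theorems 3.3 and 3.4

The class $\{\ell(\theta,\cdot):\theta\in\Theta\}$ has sup-norm covering numbers at most $(3/\varepsilon)^d$ for $\varepsilon\le1$. Dudley's entropy bound therefore gives $\mathbb E\sup_\Theta|\hat\mu_{k,n}-\mu_k|\le C_0\sqrt{d/n}$ for an absolute constant $C_0\ge1$. Suppose that

$$\sqrt{\beta_t}\ge C_0\sqrt d+\sqrt{1.5\ln t}\qquad\text{for all }t_*<t\le T.\tag{10}$$

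Fix $t>\max\{t_*,K\}$. By McDiarmid's inequality and a union bound, with probability at least $1-K/t^2$,

$$\sup_\Theta|\hat\mu_{k,n}-\mu_k|\le\sqrt{\beta_t/n}\qquad\text{for all }k\text{ and all }n\le t.$$

Let $r_t=\sqrt{\beta_t/n_{k_t}(t)}$. On this event the largest index is at least $F(\theta_t)$, so $F(\theta_t)\le\phi_t(\theta_t)+2r_t$. Also $\phi_t(\theta^\star)\le F^\star+r_t$. Hence

$$F(\theta_t)-F^\star\le\phi_t(\theta_t)-\phi_t(\theta^\star)+3r_t.$$

Off the event, this inequality holds after adding 2 to its right side. Sum over $t$, take expectations, and apply (8) and (9). The result is $\mathbb ER_T\le t_*+O(\sqrt{\beta_TKT})$.

For UCB-OGD with $\alpha\ge4$, condition (10) holds with $t_*=e^{O(d)}$. For the constant sequence $\beta_t=2C_0^2d+3\ln T$, it holds with $t_*=0$. $\square$

### A.2. A Localized Deviation Bound

The following lemma adapts the argument of Carmon et al. (2024).

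**Lemma A.1.** *Let $W\subseteq\Theta$ be a fixed nonempty compact convex set, and let $\omega=\max_W\mu_k-\min_W\mu_k$. For each $n\le T$, with probability at least $1-T^{-10}$,*

$$\sup_W(\mu_k-\hat\mu_{k,n})=O\Big(\sqrt{\omega d\Lambda/n}+d\Lambda/n+\sqrt{\Lambda/n}\Big).$$

*Proof.* Let $\theta^\circ$ minimize $\mu_k$ on $W$. By first-order optimality and the sum rule for subdifferentials, there are $g_X\in\partial\ell(\theta^\circ,X)$ with $\langle\mathbb Eg_X,\theta-\theta^\circ\rangle\ge0$ for all $\theta\in W$. Define

$$D(\theta,X)=\ell(\theta,X)-\ell(\theta^\circ,X)-\langle g_X,\theta-\theta^\circ\rangle.$$

On $W$, this function is 2-Lipschitz, lies in $[0,4]$, and has mean at most $\omega$. Its variance is thus at most $4\omega$. Apply Bernstein's inequality on a $1/T$-net of $W$ with at most $(3T)^d$ points. This bounds the uniform deviation of $D$ by the first two terms.

The remainder $\ell-D$ is affine in $\theta$. Its uniform deviation is at most

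$$|\hat\mu_{k,n}(\theta^\circ)-\mu_k(\theta^\circ)|+2\Big\|\frac1n\sum_{i\le n}g_{X_{k,i}}-\mathbb Eg_X\Big\|.$$

This quantity has mean $O(n^{-1/2})$ and bounded differences $O(1/n)$. McDiarmid's inequality gives the third term. $\square$

### A.3. Proof of Theorem 3.5

The claims are trivial if $KA\ge T$, so assume $KA<T$. For an absolute constant $C_1\ge2$ fixed below, set

$$\epsilon=C_1^2\Lambda/A,\qquad B_0=5C_1^2KA\Lambda,\qquad B=400B_0.$$

Since $A\ge\Lambda^2\sqrt{T/K}$, both $T\epsilon\Lambda$ and $\Lambda^3\sqrt{KT}$ are at most $B_0$.

Define the deterministic convex sets $W_t=\{\theta\in\Theta:F(\theta)\le F^\star+2B/t\}$. Let $\theta^\circ_{k,t}$ minimize $\mu_k$ on $W_t$, and let $\omega_{k,t}=\max_{W_t}\mu_k-\min_{W_t}\mu_k$. Let $\mathcal P$ consist of $\theta^\star$ and all the points $\theta^\circ_{k,t}$. For $t>K$, let $U_t$ be the largest index in round $t$.

**The good event.** If $C_1$ is large enough, the following hold together with probability at least $1-1/T$, for all sources $k$ and all indices up to $T$.

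(a) $\hat\mu_{k,n}(\theta)-\mu_k(\theta)\le C_1\sqrt{\Lambda/n}$ for $\theta\in\mathcal P$.

(b) $\sup_{W_t}(\mu_k-\hat\mu_{k,n})\le C_1\big(\sqrt{\omega_{k,t}d\Lambda/n}+d\Lambda/n+\sqrt{\Lambda/n}\big)$.

(c) $\sum_{i=n_k(s)+1}^{n_k(s)+j}\big(\ell(\theta_s,X_{k,i})-\mu_k(\theta_s)\big)\le C_1\sqrt{j\Lambda}$.

(d) $\sum_{\tau=K+1}^t\big(\phi_\tau(\theta_\tau)-\phi_\tau(\theta)\big)\le C_1\sqrt{T\Lambda}$ for $\theta\in\mathcal P$.

(e) For $s\le r\le t$, with $V=\sum_{\tau=s}^t\eta_\tau^2$ and $\rho=\max_{s\le\tau\le t}\|\theta_\tau-\theta_s\|$,

$$M_r:=2\sum_{\tau=s}^r\eta_\tau\langle\zeta_\tau,\theta_\tau-\theta_s\rangle\le\frac{\rho^2}{3\Lambda}+60\Lambda^2V.$$

Item (a) is Hoeffding's inequality and (b) is Lemma A.1. Item (c) is Hoeffding's inequality conditional on the history before round $s$, of which the uncollected samples are independent. Item (d) follows from (8) and Azuma's inequality.

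For (e), fix $s$ and $t$. By Hoeffding's lemma,

$$\exp\Big(\lambda M_r-2\lambda^2\sum_{\tau=s}^r\eta_\tau^2\|\theta_\tau-\theta_s\|^2\Big)$$

is a supermartingale in $r$. Apply Ville's inequality at level $e^{10\Lambda}$ with $\lambda=1/(6\Lambda V)$.

A union bound covers all five items. The constant $C_1$ does not depend on $A$ or $B$. The rest of the proof is deterministic.

**A summed inequality.** We have $U_\tau\le\phi_\tau(\theta_\tau)+(A+1)/n_{k_\tau}(\tau)$. Together with (a), (d) and (9), this gives, for $\theta\in\mathcal P$,

$$\sum_{\tau=K+1}^t\big(U_\tau-\mu_{k_\tau}(\theta)\big)\le2KA\Lambda+3C_1\sqrt{KT\Lambda}\le B_0.\tag{11}$$

We prove by induction on $t\in(K,T]$ that

$$\mu_k(\theta_t)\le U_t-\frac A{2n_k(t)}+\epsilon\quad\text{for all }k,\tag{12}$$

$$F(\theta_t)\le F^\star+B/t.\tag{13}$$

**Step 1: the bonus covers the overfitting.** First, $\theta_t\in W_t$. For $t\le B$ this holds because $W_t=\Theta$. For $t>B$, (13) at $t-1$ gives $F(\theta_t)-F^\star\le B/(t-1)+\eta_{t-1}\le2B/t$.

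For $K<\tau<t$, (12) gives $U_\tau\ge F^\star-\epsilon$. Every source has loss at most $F^\star+2B/t$ on $W_t$, so

$$U_\tau-\mu_{k_\tau}(\theta^\circ_{k,t})\ge-\epsilon-2B/t+\omega_{k,t}\mathbf 1\{k_\tau=k\}.$$

Summing and applying (11) gives $(n_k(t)-1)\,\omega_{k,t}\le2B_0+2B$. Hence $n\,\omega_{k,t}\le3B$ for $n=n_k(t)$.

Now use (b) and the inequality $C_1\sqrt{\Lambda/n}\le A/(4n)+\epsilon$:

$$\mu_k(\theta_t)-\hat\mu_{k,n}(\theta_t)\le\frac{C_1(\sqrt{3Bd\Lambda}+d\Lambda)}n+\frac A{4n}+\epsilon\le\frac A{2n}+\epsilon.$$

The last step holds for large $C$, because $A\ge CKd\Lambda^2$ gives $Bd\Lambda\le2000C_1^2A^2/C$ and $d\Lambda\le A/C$. Since $\hat\mu_{k,n}(\theta_t)+A/n\le U_t$, this proves (12).

Put $E_\tau=U_\tau-F^\star+\epsilon$. By (12), and by (11) at $\theta^\star$,

$$E_\tau\ge F(\theta_\tau)-F^\star\ge0\quad(K<\tau\le t),\qquad\sum_{\tau=K+1}^tE_\tau\le2B_0.\tag{14}$$

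Inequality (13) is trivial for $t\le B$. It remains to show $E_t\le B/t$ for $t>B$.

**Step 2: past iterates remain good comparators.** Let $t/2\le s\le\tau\le t$. For a source $k$, write $n=n_k(s)$ and $n+j=n_k(\tau)$. Its index in round $s$ was at most $U_s$. So (c) and (12) give

$$\sum_{i\le n+j}\ell(\theta_s,X_{k,i})+A-(n+j)U_s\le j\epsilon-\frac{jA}{2n}+C_1\sqrt{j\Lambda}\le(n+j)\epsilon.$$

Thus every index of round $\tau$, evaluated at $\theta_s$, is at most $U_s+\epsilon$.

Since $\tau>B/2$, some source has already been selected while holding at least $A$ samples. Its index was then at most 2, so every source holds at least $A/2$ samples. It follows that

$$\phi_\tau(\theta_\tau)-\phi_\tau(\theta_s)\ge U_\tau-U_s-\epsilon-4/A\ge E_\tau-E_s-2\epsilon.\tag{15}$$

**Step 3: the current iterate.** For $t/2\le s\le t$, define

$$H_s=\sum_{\tau=s}^t\eta_\tau,\qquad\bar E_s=\frac1{H_s}\sum_{\tau=s}^t\eta_\tau E_\tau.$$

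Expand $\|\theta_{\tau+1}-\theta_s\|^2$, using that projection is nonexpansive, and sum from $s$ to $r\le t$. By (15) and (e),

$$\|\theta_{r+1}-\theta_s\|^2+2\sum_{\tau=s}^r\eta_\tau(E_\tau-E_s-2\epsilon)\le61\Lambda^2V+\frac{\rho^2}{3\Lambda}.\tag{16}$$

Since $E_\tau\ge0$, maximizing over $r$ gives $\rho^2\le3H_s(E_s+2\epsilon)+92\Lambda^2V$. Substitute this into (16) with $r=t$, and use $V/H_s\le1/\sqrt t$. We obtain

$$\bar E_s\le(1+\nu)E_s+\Delta,\qquad\text{where }\ \nu=\frac1{2\Lambda},\quad\Delta=3\epsilon+\frac{46\Lambda^2}{\sqrt t}.$$

Consequently $\bar E_s-E_s\le\nu\bar E_s+\Delta$.

For $s<t$ we have $\bar E_{s+1}=\bar E_s+\frac{\eta_s}{H_{s+1}}(\bar E_s-E_s)$ and $\frac{\eta_s}{H_{s+1}}\le\frac{\sqrt2}{t-s}$. Therefore

$$\bar E_{s+1}+\frac\Delta\nu\le\Big(1+\frac{\sqrt2\,\nu}{t-s}\Big)\Big(\bar E_s+\frac\Delta\nu\Big).$$

The product of these factors is at most $e^{\sqrt2\nu\Lambda}\le3$. By (14), $\bar E_{\lceil t/2\rceil}\le6B_0/t$. Also $\Delta/\nu\le98B_0/t$. Hence

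$$E_t=\bar E_t\le312B_0/t\le B/t.$$

This proves (13) and completes the induction.

Inequality (13), which is trivial for $t\le K$, is the claimed bound on each iterate. By (14), $R_T\le K+2B_0$. The complement of the good event adds at most 1 to $\mathbb ER_T$. $\square$
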